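Claude

*Autonomous unpublished manuscript*

UDC 519.853.6

# A SHORT CONVERGENCE PROOF FOR THE FOURTH-ORDER METHOD AT A MINIMUM POINT WITH ZERO HESSIAN

We study the fourth-order method of Zadachyn and Bebiya near a minimum point of a $C^4$ function at which the Hessian vanishes and the fourth derivative is positive definite. A single inequality shows that the method with unit steps is well defined and converges locally and superlinearly, whichever stationary point of the model is chosen. The same inequality gives the order $4/3$ when the fourth derivative is Lipschitz at the minimum point. The original theorem claims this order for all such $C^4$ functions. We show by an example that this claim is false, and we prove that the order $4/3$ holds exactly when the remainder estimate used in the original proof is valid along the iterates.

**1. Introduction.** Newton's method generally loses its superlinear convergence at a minimum point with a singular Hessian. One remedy is to replace the quadratic model by a Taylor polynomial of higher degree [1, 3, 4, 6].

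Zadachyn and Bebiya [1] apply a quartic model on the kernel of the Hessian. Their main convergence result [1, Theorem 2.3] concerns a $C^4$ function whose Hessian is zero and whose fourth derivative is positive definite at the minimum point. It asserts that the method with unit steps converges locally with order $4/3$.

The closest related results are those of Doikov and Nesterov [3] and of Welzel, Liu, Hauser and Cartis [6]. They obtain the order $p/(q-1)$ for regularized methods of degree $p>q-1$. They assume that the $p$th derivative is Lipschitz and that the function is uniformly convex of degree $q$, globally in [3] and locally in [6]. These results do not cover the setting of [1], which includes functions such as $x_1^4-x_1^2x_2^2+x_2^4$ that are not convex near the minimum point. A comparison of function values, as in Gebken and Ulbrich [4, Lemma 3.2], needs no convexity. However, it uses a trust region and gives the exponent $5/4$ for a quartic model with quartic growth.

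The proofs in [1, 3, 6] estimate the gradient at the new iterate by a Taylor remainder. This requires a separate bound for the length of the step and a lower bound for the gradient. Under local hypotheses, one must also know that the new iterate stays in the region where they hold.

The aim of this paper is to give a proof without these auxiliary steps. We subtract from the gradient its cubic part at the minimum point, and we use the fact that a cubic polynomial is its own Taylor polynomial. The function is never evaluated at the new iterate. The resulting inequality both confines this iterate to the neighborhood and gives the rate. The idea of comparing the model with the function at the minimum point appears, for nondegenerate problems, in Ahmadi, Chaudhry and Zhang [2]. Fractional orders of this kind are classical for multiple roots of scalar equations; see Traub [5, Chapter 7].

The statement in [1] needs one correction. Its convergence assertion is true, and we prove it under the original hypotheses. Its rate assertion is false under these hypotheses, because the proof uses a remainder estimate that does not follow from $C^4$ smoothness. We prove the rate $4/3$ when the fourth derivative is Lipschitz at the minimum point and, more generally, whenever that estimate holds along the iterates. As in [1, Theorem 2.3], only the case of a zero Hessian is considered.

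Section 2 describes the method. Subsection 3.1 contains the main theorem and its complete proof. Subsection 3.2 shows that the rates are sharp and that the correction is necessary. Subsection 3.3 treats line searches and the gradient method.

**2. Fourth-order method.** The following notation is used: $f^{(l)}(x)$ is the $l$th derivative of $f$, regarded as a symmetric multilinear form, and $[u^j]$ means that $j$ of its arguments equal $u$. A form with one free argument is identified with a vector. Vectors carry the Euclidean norm, and multilinear maps carry the operator norm.

Let $x^*\in\mathbb R^n$ be a local minimum point of $f$. Throughout the paper we assume, as in [1, Theorem 2.3], that

$$f\in C^4\ \text{near } x^*,\qquad f^{(2)}(x^*)=0,\qquad A[u^4]\ge m\|u\|^4\quad\text{for all } u\in\mathbb R^n, \tag{1}$$

where $A=f^{(4)}(x^*)$ and $m>0$. Put

$$\omega(t)=\max_{\|z-x^*\|\le t}\|f^{(4)}(z)-A\|.$$

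Then $\omega(t)\to0$ as $t\to0$. Fix $\delta>0$ such that $f$ is $C^4$ on a neighborhood of the ball $B=\{x:\|x-x^*\|\le\delta\}$ and $\omega(\delta)\le m/64$.

The model of $f$ at $x$ is the polynomial

$$T_x(y)=\sum_{l=0}^4\frac1{l!}f^{(l)}(x)[(y-x)^l],\qquad y\in\mathbb R^n.$$

The next iterate is any stationary point of the current model, for example its global minimum point:

$$T^{(1)}_{x^{(k)}}\big(x^{(k+1)}\big)=0,\qquad k=0,1,2,\ldots. \tag{2}$$

This is the method [1, (21), (38)] with $\alpha_k=1$, the step size adopted there for the convergence analysis. Indeed, near $x^*$ all eigenvalues of the Hessian are smaller in modulus than the regularization parameter of [1]. Hence the projector $P_k$ of that paper is the identity, and its Newton component vanishes.

We write $v^{(k)}=x^{(k)}-x^*$.

**3. Analysis of the convergence rate.**

***3.1. Convergence of the fourth-order method.***

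**Theorem 3.1.** *Suppose that* (1) *holds and $x^{(0)}\in B$. Then equation* (2) *is solvable at every step, and every choice of solutions satisfies*

$$\|v^{(k+1)}\|\le3\left(\frac{\omega(\|v^{(k)}\|)}{m}\right)^{1/3}\|v^{(k)}\|\le\frac34\|v^{(k)}\|. \tag{3}$$

*Thus $x^{(k)}\to x^*$ superlinearly. If, in addition, $\|f^{(4)}(x)-A\|\le L\|x-x^*\|^\beta$ on $B$ with $0<\beta\le1$, then*

$$\|v^{(k+1)}\|\le3(L/m)^{1/3}\,\|v^{(k)}\|^{1+\beta/3}. \tag{4}$$

*In particular, the order is at least $4/3$ when $f^{(4)}$ is Lipschitz at $x^*$, for example when $f\in C^5$.*

**Proof.** Take $x^*=0$, let $x\in B$, and write $\omega=\omega(\|x\|)$. The leading form of $T_x$ is positive definite, since $f^{(4)}(x)[u^4]\ge(m-\omega)\|u\|^4$. Hence $T_x$ attains its minimum and has a stationary point. Let $y\in\mathbb R^n$ be any such point.

At the minimum point, $f^{(1)}(0)=0$. Also $f^{(3)}(0)=0$, since otherwise $f(tu)-f(0)=\frac16t^3f^{(3)}(0)[u^3]+O(t^4)$ would change sign at $t=0$ for some $u$. Therefore the map

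$$r(z)=f^{(1)}(z)-\tfrac16A[z^3]$$

vanishes at $0$ together with its first two derivatives, and $r^{(3)}=f^{(4)}-A$. Taylor's formula on the segment $[0,x]$ gives

$$\|r^{(j)}(x)\|\le\frac{\omega\,\|x\|^{3-j}}{(3-j)!},\qquad j=0,1,2,3. \tag{5}$$

The gradient of $T_x$ is the cubic Taylor polynomial of $f^{(1)}$ at $x$, and $\frac16A[z^3]$ is its own cubic Taylor polynomial. So the equation for $y$ reads

$$\frac16A[y^3]+\sum_{j=0}^3\frac1{j!}\,r^{(j)}(x)[(y-x)^j]=0.$$

By (1) and the Cauchy–Schwarz inequality, $m\|y\|^3\le\|A[y^3]\|$. Now (5) and the binomial theorem yield

$$m\|y\|^3\le\omega\sum_{j=0}^3\binom3j\|x\|^{3-j}\|y-x\|^j=\omega\big(\|x\|+\|y-x\|\big)^3.$$

Take cube roots and put $\theta=(\omega/m)^{1/3}\le1/4$. Then $\|y\|\le\theta(2\|x\|+\|y\|)$, and so

$$\|y\|\le\frac{2\theta}{1-\theta}\|x\|\le3\theta\|x\|.$$

In particular $y\in B$, and (3) follows by induction. Substituting $\omega(t)\le Lt^\beta$ gives (4). The theorem is proved.

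***3.2. Sharpness of the rate.*** The proof in [1] uses the estimate

$$\big\|f^{(1)}(x^{(k+1)})-T^{(1)}_{x^{(k)}}(x^{(k+1)})\big\|\le M\|x^{(k+1)}-x^{(k)}\|^4. \tag{6}$$

The next statement shows that we recover the order $4/3$ in every case in which this estimate is valid, and that the estimate is also necessary.

**Corollary 3.1.** *Suppose that* (1) *holds, $x^{(0)}\in B$, and the iterates satisfy* (2)*. There is a constant $C$ with $\|v^{(k+1)}\|\le C\|v^{(k)}\|^{4/3}$ for all $k$ if and only if there is a constant $M$ for which* (6) *holds for all $k$.*

**Proof.** By (2), the left-hand side of (6) equals $\|f^{(1)}(x^{(k+1)})\|$. By (1) and (5) with $j=0$, this number lies between two fixed positive multiples of $\|v^{(k+1)}\|^3$. By (3),

$$\tfrac14\|v^{(k)}\|\le\|x^{(k+1)}-x^{(k)}\|\le\tfrac74\|v^{(k)}\|.$$

Hence (6) is equivalent, up to constants, to $\|v^{(k+1)}\|^3\le C^3\|v^{(k)}\|^4$. The corollary is proved.

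**Proposition 3.1.** *Let $n=1$, $0<\beta\le1$, and*

$$f(x)=\frac{x^4}4+\frac{|x|^{4+\beta}}{4+\beta}.$$

*Then* (1) *holds at $x^*=0$. For every sufficiently small $x^{(0)}>0$, all iterates of* (2) *are positive, and*

$$\lim_{k\to\infty}\frac{x^{(k+1)}}{(x^{(k)})^{1+\beta/3}}=\left(\frac{\beta(1+\beta)(2+\beta)}6\right)^{1/3}.$$

**Proof.** We have $f^{(2)}(0)=0$ and $f^{(4)}(x)=6+(1+\beta)(2+\beta)(3+\beta)|x|^\beta$, so (1) holds with $m=6$. For $x>0$, the equation $T_x^{(1)}(y)=0$ is

$$\frac{y^3}{x^{3+\beta}}=-\sum_{j=0}^3\binom{3+\beta}j\Big(\frac yx-1\Big)^j.$$

By (3), $y/x\to0$ as $x\to0+$, uniformly over all real solutions $y$. Therefore the right-hand side tends to

$$-\sum_{j=0}^3(-1)^j\binom{3+\beta}j=\binom{2+\beta}3=\frac{\beta(1+\beta)(2+\beta)}6>0.$$

Thus $y>0$ for small $x>0$. The iterates remain positive, they tend to zero by (3), and the stated limit follows. The proposition is proved.

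The order in this example is exactly $1+\beta/3$. For $\beta<1$ this disproves the rate assertion of [1, Theorem 2.3] as printed. Since $\beta$ may be arbitrarily small, (1) alone guarantees no order greater than one. For $\beta=1$ the iterates are also those for $x^4/4+x^5/5$, so the order $4/3$ cannot be improved even for polynomials.

**Remark 3.1.** The step length is bounded in [1] by means of equation (39) of that paper, which requires the third derivative of the model to vanish at the new iterate. This does not follow from (2), even for polynomials. For $f(x)=x^4/4+x^5/5$ and $x\to0+$, we have $y\sim x^{4/3}$ and

$$T_x^{(3)}(y)=6y+24xy-12x^2\sim6x^{4/3}\ne0.$$

The proof of Theorem 3.1 does not use that equation.

***3.3. Line searches and the gradient method.*** We keep assumption (1) and take $x^*=0$.

**Remark 3.2.** The rates of Theorem 3.1 persist under any line search that returns a point $z\in B$ with $f(z)\le f(y)$, where $y$ is the result of the unit step. Indeed, integrating (5) with $j=0$ along a segment gives

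$$\big|24\big(f(w)-f(0)\big)-A[w^4]\big|\le\frac m{64}\|w\|^4,\qquad w\in B.$$

Hence $\|z\|\le K\|y\|$, where $K^4=(64\|A\|+m)/(63m)$. If $x^{(0)}\in B$ is so close to $x^*$ that $K^3\omega(\|v^{(0)}\|)\le m/64$, then (3) holds with $3K$ in place of the first factor $3$, and (4) changes in the same way.

The other convergence result of Zadachyn and Bebiya [1, Theorem 2.4] states that the gradient method with a fixed step converges sublinearly. It also follows from (5), by a standard computation.

**Proposition 3.2.** *Suppose that* (1) *holds, $h>0$ is fixed, and $x^{(k+1)}=x^{(k)}-hf^{(1)}(x^{(k)})$. If $x^{(0)}\ne x^*$ is sufficiently close to $x^*$, then*

$$\frac{hm}4\,k\le\|v^{(k)}\|^{-2}-\|v^{(0)}\|^{-2}\le\frac{h\|A\|}2\,k.$$

*Thus $\|v^{(k)}\|$ tends to zero at the exact rate $k^{-1/2}$.*

**Proof.** Let $y=x-hf^{(1)}(x)$. By (5) with $j=0$, we have $\|y\|^2=\|x\|^2-\frac h3A[x^4]+o(\|x\|^4)$ as $x\to0$. For small $x\neq0$, it follows that $y\ne0$ and

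$$\|y\|^{-2}-\|x\|^{-2}=\frac h3\,\frac{A[x^4]}{\|x\|^4}+o(1)\in\Big[\frac{hm}4,\ \frac{h\|A\|}2\Big].$$

In particular $\|y\|<\|x\|$, so the estimate applies at every step. Summation completes the proof.

**4. Conclusion.** At a minimum point with zero Hessian and positive definite fourth derivative, the local analysis of the fourth-order method reduces to the inequality

$$m\|y-x^*\|^3\le\omega(\|x-x^*\|)\,\big(\|x-x^*\|+\|y-x\|\big)^3,$$

which holds for every $x\in B$ and every stationary point $y$ of $T_x$. It gives superlinear convergence for $C^4$ functions, and the sharp order $4/3$ when the fourth derivative is Lipschitz at the minimum point. Without an additional assumption, the order $4/3$ can fail. The combined method of [1] for a singular but nonzero Hessian is not covered by these results.
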